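\documentclass[a4paper, reqno]{amsart}

\title{How many variables does it take to cause ill-conditioning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amsthm, amssymb, hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{abstract}
Solving an underdetermined system for some of its variables is never more ill-conditioned than solving for all of them. We study the converse: how many variables are needed to exhibit the ill-conditioning of the whole problem? In general, all of them may be needed. For solutions that are unique up to certain symmetries, we show that some $k$ of the $n$ variables have a squared condition number that is at least $(k-\delta)/(n-\delta)$ times that of the whole problem, where $\delta$ is only of the order of the rank, although the dimension of the symmetry group is quadratic in it. For $r \ge 2$, we obtain $\delta = r-1$ for the rows of a rank-$r$ Gram factor, $\delta = r$ for points in $\R^r$ up to rigid motions or similarities, and $\delta = 2r-1$ for the rows of both factors of a rank-$r$ matrix. These bounds are sharp over weighted Euclidean norms. For the slices of a tensor network of bounded degree, $\delta$ is linear in the sum of the bond dimensions, which is the optimal order for connected networks with equal bond dimensions. For the orthogonal Procrustes distance, we prove a version for perturbations of any size that is optimal up to a factor of two.
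\end{abstract}

\maketitle

\section{Introduction}

Consider a system of equations with an input $x$ and unknowns $y_1,\dots,y_n$, whose solution need not be unique. Dewaele and Vannieuwenhoven \cite{DV} gave such a system a condition number $\kappa$, which measures how far the solution set moves away from a reference solution when $x$ is perturbed. Dewaele \cite{Dew} extended this to problems in which only the variables in some set $S \subseteq \{1,\dots,n\}$ are wanted, while the others are latent. The resulting condition number $\kappa_S$ satisfies $\kappa_S \le \kappa$. Hence, a small set $S$ for which $\kappa_S$ is large is an explanation of why $\kappa$ is large.

This leaves open whether such an explanation exists. For the Tucker decomposition, one factor is as ill-conditioned as the whole decomposition, but this is not a consequence of the general theory \cite[Remark 15]{Dew}. If the solution is unique, then $\kappa^2 \le \sum_i \kappa_{\{i\}}^2$, so that a single variable accounts for $\kappa$ up to a factor $\sqrt n$. Without uniqueness, this fails.

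For example, suppose that we compute the vertices of a planar triangle from its three side lengths, and that the reference solution is $(-1,0), (1,0), (0,t)$ with $t > 0$. Every single vertex has condition number $0$, since it can be kept in place. Every pair of vertices has condition number $1/\sqrt2$, since it only has to absorb the change in one length. Yet moving the apex vertically shows that $\kappa \ge 1/(\sqrt3\, t)$. Thus, a flat triangle is ill-conditioned, and it takes three variables to see this.

How many variables does it take in general? If the solution has $d$ degrees of freedom, classical subset selection arguments for least squares \cite{dHM, AB, DW} show that $d+1$ are enough. In matrix and tensor factorisations, however, $d$ is the dimension of a group of changes of basis, which is quadratic in the rank. We will see that the true number is linear in the rank.

\subsection{Contributions}

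We work with a \emph{constant-rank elimination problem (CREP)} in the sense of \cite{Dew}. This is a smooth system $F(x,y,z) = c$ for which $DF$ and $\partial F/\partial(y,z)$ have the same constant rank and $\partial F/\partial z$ has constant rank. The latent variable $z$ may be absent. The input space is Riemannian, and $y = (y_1,\dots,y_n)$ lies in a product of Riemannian manifolds $\mathcal Y_1 \times \dots \times \mathcal Y_n$. Fix a solution and evaluate all derivatives there. For $S \subseteq [n] := \{1,\dots,n\}$, put
\begin{equation}
\label{eq: kappaS}
\kappa_S := \max_{\norm{\dot x} = 1} \min \left\{ \norm{\dot y_S} \,\middle\vert\, DF[\dot x,\dot y,\dot z] = 0 \right\}
\quad\text{and}\quad \kappa := \kappa_{[n]},
\end{equation}
where $\dot y_S = (\dot y_i)_{i \in S}$ and the minimum is over $(\dot y,\dot z)$. By \cite[Proposition 12]{Dew}, $\kappa_S$ is the condition number of $y_S$ whenever the system is a CREP with output $y_S$ and all other unknowns latent. Our inequalities hold for \eqref{eq: kappaS} without this extra rank assumption, and the examples that show their sharpness satisfy it for every $S$.

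It is clear that $\kappa_S$ increases with $S$. Nothing more is true in general.

\begin{proposition}
\label{prop: universality}
Let $\phi$ be a real function on the subsets of $[n]$ such that $\phi(\emptyset) = 0$ and $\phi(S) \le \phi(S')$ for $S \subseteq S'$. Then there is a linear CREP with vector-valued variables $y_1,\dots,y_n$ such that $\kappa_S = \phi(S)$ for all $S$.
\end{proposition}

A converse to $\kappa_S \le \kappa$ must therefore depend on the way in which the solution fails to be unique. To first order, this is described by the space
$$
V := \left\{ \dot y \,\middle\vert\, DF[0,\dot y,\dot z] = 0 \text{ for some } \dot z \right\}.
$$

\begin{definition}
\label{def: ambiguity}
Suppose that each $\mathcal Y_i$ is a space of vectors or tensors, with the Euclidean inner product multiplied by a weight $w_i > 0$, and that a Lie group $\mathcal G$ with Lie algebra $\mathfrak g$ acts on each $\mathcal Y_i$. The CREP has \emph{ambiguity $\mathcal G$} at the given solution if $V$ is contained in the tangent space $\mathfrak g \cdot y$ to the orbit of $y$.
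\end{definition}

The definition says nothing about the input. For instance, it covers the factorisation of a low-rank matrix that is given in full, as well as its recovery from any measurements that determine it to first order. Constraints such as orthonormality may be included among the equations.

Our first main result gives the exact answer for the common matrix ambiguities.

\begin{theorem}
\label{thm: matrix}
Consider a CREP in one of the following cases, where $y_i \in \R^r$ and $r \ge 2$ in cases \textup{(b)}--\textup{(e)}.
\begin{enumerate}
\item[(a)] The CREP is arbitrary, and $\delta := \dim V$.
\item[(b)] The ambiguity is $y_i \mapsto By_i$ with $B \in GL(r)$, and $\delta := r$.
\item[(c)] The ambiguity is $y_i \mapsto Qy_i$ with $Q \in O(r)$, and $\delta := r-1$.
\item[(d)] The ambiguity is the group of rigid motions or the group of similarities of $\R^r$, and $\delta := r$.
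\item[(e)] The ambiguity is $y_i \mapsto By_i$ for $i \in I$ and $y_j \mapsto B^{-T}y_j$ for $j \in J$, where $B \in GL(r)$ and $[n] = I \sqcup J$, and $\delta := 2r-1$.
\end{enumerate}
If $\delta < n$, then for every integer $k$ with $\delta \le k \le n$,
\begin{equation}
\label{eq: main}
\max_{|S| = k} \kappa_S^2 \ \ge\ \frac{k-\delta}{n-\delta}\, \kappa^2 .
\end{equation}
In every case, and for all such $\delta$, $k$, and $n$, the factor in \eqref{eq: main} is the largest one that is valid for all CREPs of that case (with any weights and any partition $I \sqcup J$).
\end{theorem}

Cases (c) and (e) are the ambiguities of the rows of the factors in $X = YY^T$ and $X = YZ^T$, respectively. In each case, $\delta+1$ variables account for $\kappa$ up to a factor $\sqrt{n-\delta}$, whereas all sets of $\delta$ variables can be arbitrarily much better conditioned than the whole. For example, the ill-conditioning of a spatial configuration is always visible on four of its points, although the solution may have six or seven degrees of freedom.

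The second main result concerns tensor networks. A \emph{network} is a finite graph, possibly with loops and multiple edges, whose vertices are called \emph{cores} and whose edges are called \emph{bonds}. Each bond $\beta$ has a dimension $r_\beta$ and two ends $\beta^+$ and $\beta^-$. The \emph{degree} of a core is the number of ends attached to it. A \emph{slice} at a core is a tensor with one index in a set of size $r_\beta$ for every attached end of a bond $\beta$; it is what remains of a core tensor when its free indices are fixed. The \emph{gauge group} $\prod_\beta GL(r_\beta)$ acts on slices by applying $B_\beta$ at the end $\beta^+$ and $B_\beta^{-T}$ at the end $\beta^-$.

\begin{theorem}
\label{thm: network}
Consider a network whose cores have degree at most $\Delta \ge 1$, and a CREP whose variables $y_1,\dots,y_n$ are slices and whose ambiguity is the gauge group. Put
$$
\delta := C_\Delta \sum_\beta (2r_\beta - 1),
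\quad\text{where}\quad
C_\Delta := \min\left\{ (4/\pi)^\Delta,\ \mathrm{e}\Delta \right\}.
$$
If $\delta < n$, then \eqref{eq: main} holds for every integer $k$ with $\delta \le k \le n$.

Conversely, suppose that the network is connected, that all bonds have dimension $r \ge 2$, and that $q \ge 1$ cores have degree at least two. Then, for a suitable fixed number of slices at each core and every $\epsilon > 0$, there is such a CREP with $\kappa_S < \epsilon\kappa$ whenever $|S| < (r-1)q$.
\end{theorem}

For tensor trains and rings, $C_2 = 16/\pi^2 < 1.63$, so that $\delta < 3.25\sum_\beta r_\beta$. This should be compared to the dimension $\sum_\beta r_\beta^2$ of the gauge group. A network as in the second part has at most $\Delta q$ bonds. Hence, the two parts agree up to a factor that depends only on $\Delta$. The only connected network with a bond and with $q = 0$ is case (e) of \cref{thm: matrix}.

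Condition numbers describe infinitesimal perturbations. For orthogonal and rigid ambiguities, a similar statement holds for the forward error itself. Given $y_1,\dots,y_n$ and $y_1',\dots,y_n'$ in $\R^r$, the forward error on $S$ is the \emph{Procrustes distance} $\rho_S$, defined by
$$
\rho_S^2 := \min_{Q \in O(r)} \sum_{i \in S} \norm{y_i' - Qy_i}^2 .
$$

\begin{theorem}
\label{thm: finite}
For any two configurations of $n > r \ge 1$ points in $\R^r$ and $r \le k \le n$,
\begin{equation}
\label{eq: finite}
\max_{|S| = k} \rho_S^2 \ \ge\ \frac12 \cdot \frac{k-r}{n-r}\, \rho_{[n]}^2 .
\end{equation}
The factor $\frac12 \cdot \frac{k-r}{n-r}$ cannot be replaced by any number greater than $\frac{k-r}{n-r}$. If $\rho_S$ is defined by minimising over all rigid motions, including reflections, then \eqref{eq: finite} holds with $r+1$ in place of $r$, for $n > r+1$ and $r+1 \le k \le n$.
\end{theorem}

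The constant depends neither on the dimension nor on the shape of the configurations. By contrast, bounds on the Procrustes distance in terms of the Gram matrices deteriorate for flat configurations \cite{AJP}, as the triangle above suggests. It is known that a few points determine a nearly optimal alignment \cite{JMKF}. That gives an upper bound on $\rho_{[n]}$, whereas \cref{thm: finite} says that a few points certify a lower bound.

The proofs remove one variable at a time, as in greedy subset selection \cite{dHM, AB} and reverse iterative volume sampling \cite{DW}. The inequalities in cases (a) and (b) of \cref{thm: matrix} are essentially contained in those arguments, and we include them for comparison. For vector-valued variables, the loss in each step is governed by a sum of spectral norms of leverage matrices. This sum is the \emph{total sensitivity} of \cite{LS}. It also governs the sparsification of sums of positive semidefinite matrices, and it was bounded for Cayley graphs of finite groups in \cite{BKLM}. Our main work is to bound it for the continuous groups above: exactly for the matrix groups, and by a random contraction for tensor networks. We have not found these bounds, or \cref{thm: finite}, in the literature.

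\subsection{Outline}

\Cref{sec: leverage} proves \eqref{eq: main} in the settings of \cref{thm: matrix,thm: network}. The examples that complete the proofs of these theorems and of \cref{prop: universality} are constructed in \cref{sec: sharpness}. \Cref{sec: finite} proves \cref{thm: finite}. We apply the results to the rows of a Tucker factor in \cref{sec: Tucker} and list two remaining questions in \cref{sec: conclusion}.

\subsection{Notation}

We write $T_i$ for the tangent space to $\mathcal Y_i$ at the solution and $T := T_1 \oplus \dots \oplus T_n$ for the orthogonal sum. The projections of a vector $u \in T$ and a subspace $V \subseteq T$ onto $\bigoplus_{i \in S} T_i$ are $u_S$ and $V_S$. For matrices, $\norm{\cdot}_2$, $\norm{\cdot}_F$, and $\norm{\cdot}_*$ are the spectral, Frobenius, and nuclear norms. The standard basis vectors are $e_1, e_2, \dots$, and $t_+ := \max\{t,0\}$.

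\section{Selection of variables by leverage}
\label{sec: leverage}

For a fixed $\dot x$, the vectors $\dot y$ that occur in \eqref{eq: kappaS} form an affine space $b + V$. The square of the inner minimum is then
\begin{equation}
\label{eq: fb}
f_b(S) := \min_{u \in V} \norm{b_S - u_S}^2 .
\end{equation}
We will first compare $f_b(S)$ to $f_b([n])$ in terms of a quantity that depends only on $V$, and then estimate this quantity for each ambiguity.

\subsection{A selection lemma}

\begin{definition}
The \emph{leverage} of the $i$th variable in a subspace $V \subseteq T$ is
$$
\ell_i(V) := \max_{0 \ne u \in V} \frac{\norm{u_i}^2}{\norm{u}^2},
$$
with $\ell_i(\{0\}) := 0$. The \emph{total leverage} is $\tau(V) := \sum_i \ell_i(V)$.
\end{definition}

If $P_V$ and $\Pi_i$ are the orthogonal projectors onto $V$ and $T_i$, then $\ell_i(V) = \norm{\Pi_i P_V \Pi_i}_2$. It follows that $\tau$ is monotone under inclusion and subadditive on orthogonal sums. Bounding the spectral norm by the trace gives
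\begin{equation}
\label{eq: trace bound}
\tau(V) \le \dim V .
\end{equation}
The same holds for complex spaces, with the complex dimension.

The next lemma is stated for convex sets, since we will need this in \cref{sec: finite}.

\begin{lemma}
\label{lemma: selection}
Let $\mathcal K$ be a non-empty convex subset of a translate of $V \subseteq T$, and let $g(S) := \inf_{v \in \mathcal K} \norm{v_S}^2$. Suppose that $\tau(V_S) \le \delta < n$ for all $S \subseteq [n]$. Then, for every integer $k$ with $\delta \le k \le n$, there is a set $S$ of size $k$ such that
$$
g(S) \ge \frac{k-\delta}{n-\delta}\, g([n]).
$$
\end{lemma}
\begin{proof}
Let $|S| = s > \delta$ and write $\ell_i := \ell_i(V_S)$ for $i \in S$. Let $a$ be the point of smallest norm in the closure of the projection $\mathcal K_S$, so that $g(S) = \norm{a}^2$. Every $v \in \mathcal K_S$ can be written as $a + u$ with $u \in V_S$, and $\langle a,u \rangle \ge 0$ by convexity. If $\ell_i < 1$, the Cauchy--Schwarz inequality gives
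$$
\norm{v_i}^2 \le \left( \norm{a_i} + \sqrt{\ell_i}\, \norm{u} \right)^2 \le \frac{\norm{a_i}^2}{1-\ell_i} + \norm{u}^2 .
$$
Since $\norm{v}^2 \ge \norm{a}^2 + \norm{u}^2$, we obtain
\begin{equation}
\label{eq: one step}
g(S \setminus \{i\}) \ge g(S) - \frac{\norm{a_i}^2}{1-\ell_i}.
\end{equation}
Sum over the indices $i \in S$ with $\ell_i < 1$. The numerators $\norm{a_i}^2$ add up to at most $g(S)$, and the denominators add up to $s - \tau(V_S) \ge s - \delta > 0$. Hence, the fraction in \eqref{eq: one step} is at most $g(S)/(s-\delta)$ for one of these indices. For that index,
$$
g(S \setminus \{i\}) \ge \frac{s-1-\delta}{s-\delta}\, g(S).
$$
Apply this for $s = n, n-1, \dots, k+1$. The product of the factors telescopes.
\end{proof}

\subsection{Leverage of matrix groups}

\begin{proposition}
\label{prop: leverage matrix}
In cases \textup{(b)}--\textup{(e)} of \cref{thm: matrix}, we have $\tau(\mathfrak g \cdot y) \le \delta$ for every configuration $y$ of any number of points and for all weights.
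\end{proposition}
\begin{proof}
For the linear actions, replacing $y_i$ by $\sqrt{w_i}\,y_i$ removes the weights. We may also assume that the points span $\R^r$, and in case (e) that those in $I$ and those in $J$ both do. Indeed, append the points $\epsilon e_1,\dots,\epsilon e_r$, to both $I$ and $J$ in case (e). For any fixed $A \in \mathfrak g$ with $A \cdot y \ne 0$, the ratios $\norm{(A \cdot y)_i}^2/\norm{A \cdot y}^2$ converge to their original values as $\epsilon \to 0$. So a bound for the extended configurations implies the same bound for $y$.

\emph{Case} (b). Put $\Lambda := \sum_i y_iy_i^T$. A vector $u = (Ay_i)_i$ has $\norm{u}^2 = \norm{A\Lambda^{1/2}}_F^2$, so that
\begin{equation}
\label{eq: one-sided}
\norm{Ay_i}^2 \le \left( y_i^T \Lambda^{-1} y_i \right) \norm{u}^2 .
\end{equation}
The coefficients add up to $\tr(\Lambda^{-1}\Lambda) = r$. This argument allows $A$ to have any number of rows, and it is valid for $r = 1$ as well.

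\emph{Case} (c). We prove the bound $r-1$ for the larger space of all $A = \alpha I + K$ with $\alpha \in \R$ and $K^T = -K$. After an orthogonal change of coordinates, $\Lambda = \diag(\lambda_1,\dots,\lambda_r)$ with $\lambda_1 \ge \dots \ge \lambda_r > 0$. Define
$$
M := \diag(\lambda_1,\ \dots,\ \lambda_{r-2},\ \lambda_{r-1}+\lambda_r,\ \lambda_{r-1}+\lambda_r).
$$
We claim that every skew-symmetric $K$ satisfies
\begin{equation}
\label{eq: skew}
\norm{KM^{1/2}}_2^2 \le \tr(K\Lambda K^T).
\end{equation}
Let $p$ be a unit vector with $K^Tp \ne 0$, and write $K^Tp = t\,a$ with $t > 0$ and $\norm{a} = 1$. By skew-symmetry, $a \perp p$, $K^Ta \perp a$, and $\langle K^Ta, p\rangle = -t$. Hence, $K^Ta = t'a'$ with $t' \ge t$ and a unit vector $a' \perp a$. Since $p$ and $a$ are orthonormal,
$$
\tr(K\Lambda K^T) \ge p^TK\Lambda K^Tp + a^TK\Lambda K^Ta \ge t^2 \left( a^T\Lambda a + a'^T\Lambda a' \right).
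$$
Since $a$ and $a'$ are orthonormal, their last coordinates satisfy $a_r'^2 \le 1 - a_r^2$. Thus,
\begin{align*}
a'^T\Lambda a' &\ge \lambda_{r-1} - (\lambda_{r-1}-\lambda_r)\, a_r'^2
\ge \lambda_r(1 - a_r^2) + \lambda_{r-1}a_r^2 \\
&\ge \lambda_r a_{r-1}^2 + \lambda_{r-1}a_r^2 = a^T(M-\Lambda)a .
\end{align*}
It follows that $\tr(K\Lambda K^T) \ge t^2 a^TMa = p^TKMK^Tp$, which proves \eqref{eq: skew}.

For $u = (Ay_i)_i$, we have $\norm{u}^2 = \alpha^2 \tr\Lambda + \tr(K\Lambda K^T)$. By \eqref{eq: skew} and the inequality $\norm{M}_2 \le \tr\Lambda$,
$$
\norm{Ay_i}^2 = \alpha^2\norm{y_i}^2 + \norm{Ky_i}^2 \le \left( y_i^TM^{-1}y_i \right) \norm{u}^2 .
$$
The coefficients add up to $\tr(M^{-1}\Lambda) = (r-2) + 1$.

\emph{Case} (d). It suffices to treat similarities. Let $\bar y$ be the weighted centroid of the points. In the weighted inner product, $\mathfrak g \cdot y$ is the orthogonal sum of the translations and the vectors $\left( (\alpha I + K)(y_i - \bar y) \right)_i$. The translations have leverages $w_i/\sum_j w_j$, with total $1$. The second summand has total leverage at most $r-1$ by the previous case.

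\emph{Case} (e). Here $u_i = Ay_i$ for $i \in I$ and $u_j = -A^Ty_j$ for $j \in J$. Put $\Lambda := \sum_{i \in I} y_iy_i^T$ and $\Gamma := \sum_{j \in J} y_jy_j^T$, with smallest eigenvalues $\lambda$ and $\gamma$. Then
$$
\norm{u}^2 = \tr(A\Lambda A^T) + \tr(A^T\Gamma A) \ge \tr\left( A(\Lambda + \gamma I)A^T \right).
$$
As in \eqref{eq: one-sided}, this gives $\ell_i \le y_i^T(\Lambda + \gamma I)^{-1}y_i$ for $i \in I$. Hence,
$$
\sum_{i \in I} \ell_i \le \tr\left( (\Lambda+\gamma I)^{-1}\Lambda \right) \le r - 1 + \frac{\lambda}{\lambda+\gamma}.
$$
By symmetry, $\sum_{j \in J} \ell_j \le r - 1 + \gamma/(\lambda+\gamma)$. The two bounds add up to $2r-1$.
\end{proof}

\subsection{Leverage of tensor networks}

On a slice of order two or more, the contributions of different bonds can cancel, and we have no explicit bound such as \eqref{eq: one-sided}. Instead, we contract every end with a few random vectors. The contracted slices depend on a gauge matrix only through its products with these vectors, so that the dimension drops from quadratic to linear. The contraction also preserves leverages on average, up to a constant, by the following standard moment estimate.

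\begin{lemma}
\label{lemma: moments}
Let $\Omega_h \in \C^{s \times r_h}$ for $h = 1,\dots,m$ be independent matrices with independent standard complex Gaussian entries, scaled to variance $1/s$. For every tensor $u \in \C^{r_1} \otimes \dots \otimes \C^{r_m}$, the tensor $\tilde u := (\Omega_1 \otimes \dots \otimes \Omega_m)u$ satisfies
$$
\E\norm{\tilde u}^2 = \norm{u}^2
\quad\text{and}\quad
\E\norm{\tilde u} \ge \gamma_s^m \norm{u},
$$
where $\gamma_s \le 1$ depends only on $s$, $\gamma_1^2 = \pi/4$, and $\gamma_s^2 \ge s/(s+1)$.
\end{lemma}
\begin{proof}
Let $\omega$ be a column of $\Omega_1$ and $\gamma_s := \E\norm{\omega}$. We have $\gamma_1 = \sqrt\pi/2$, $\E\norm{\omega}^2 = 1$, and $\E\norm{\omega}^4 = 1 + 1/s$. Thus, $\gamma_s \le 1$, and H\"older's inequality $\E\norm{\omega}^2 \le \gamma_s^{2/3}(\E\norm{\omega}^4)^{1/3}$ gives $\gamma_s^2 \ge s/(s+1)$.

Let $U$ be a fixed matrix with $\norm{U}_F = 1$ and singular values $\sigma_j$. By unitary invariance, $\norm{\Omega_hU}_F^2$ has the distribution of $\sum_j \sigma_j^2\norm{\omega_j}^2$, where the $\omega_j$ are independent copies of $\omega$. Its mean is $1$. Its square root is at least $\sum_j \sigma_j^2\norm{\omega_j}$ by concavity, and this has mean $\gamma_s$. Apply these two facts to the $h$th flattening of the tensor for $h = 1,\dots,m$ in turn, conditionally on $\Omega_1,\dots,\Omega_{h-1}$.
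\end{proof}

\begin{proposition}
\label{prop: leverage network}
For any family $y$ of slices in a network of degree at most $\Delta \ge 1$, and for all weights, $\tau(\mathfrak g \cdot y) \le C_\Delta R$, where $R := \sum_\beta (2r_\beta - 1)$.
\end{proposition}
\begin{proof}
As before, we absorb the weights into the slices. An element of $\mathfrak g$ is a tuple $A = (A_\beta)_\beta$. Put $A_{\beta^+} := A_\beta$ and $A_{\beta^-} := -A_\beta^T$. Then $(A \cdot y)_i$ is the sum, over the ends $h$ at the core of $y_i$, of the tensor obtained by applying $A_h$ to the index $h$ of $y_i$.

Fix an integer $s \ge 1$. Choose an independent matrix $\Omega_h$ as in \cref{lemma: moments} for every end $h$ in the network. For $u \in T$, let $\tilde u = (\tilde u_i)_i$ be obtained by applying $\Omega_h$ to the index $h$ of every slice $u_i$ that has this index. The same $\Omega_h$ is used for all slices at a core.

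We first bound the dimension of the complex span $\widetilde V$ of $\{\tilde u \mid u \in \mathfrak g \cdot y\}$. If $u = A \cdot y$, then $\tilde u$ is the image of the tuple $(\Omega_hA_h)_h$ under a complex linear map that does not depend on $A$. Let $\omega_+^T$ and $\omega_-^T$ be corresponding rows of $\Omega_{\beta^+}$ and $\Omega_{\beta^-}$. The associated rows $p_+^T = \omega_+^TA_\beta$ and $p_-^T = -\omega_-^TA_\beta^T$ satisfy
$$
p_+^T\omega_- + p_-^T\omega_+ = 0 .
$$
Almost surely, this confines $(p_+,p_-)$ to a hyperplane in $\C^{2r_\beta}$. There are $s$ such pairs for every bond, so that $\dim_\C \widetilde V \le sR$ almost surely.

We may assume that $\mathfrak g \cdot y \ne \{0\}$. For every $i$, choose a unit vector $u^{(i)} \in \mathfrak g \cdot y$ with $\norm{u^{(i)}_i}^2 = \ell_i(\mathfrak g \cdot y)$, and define
$$
Z_i := \frac{\norm{\tilde u^{(i)}_i}^2}{\norm{\tilde u^{(i)}}^2},
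$$
with $0/0 := 0$. Since $Z_i \le \ell_i(\widetilde V)$, it follows from \eqref{eq: trace bound} that $\sum_i Z_i \le sR$ almost surely. On the other hand, \cref{lemma: moments} and the Cauchy--Schwarz inequality give
$$
\gamma_s^{2\Delta}\, \ell_i(\mathfrak g \cdot y)
\le \left( \E\norm{\tilde u^{(i)}_i} \right)^2
\le \E Z_i \cdot \E\norm{\tilde u^{(i)}}^2 = \E Z_i .
$$
Summing over $i$ yields $\tau(\mathfrak g \cdot y) \le s\gamma_s^{-2\Delta}R$. For $s = 1$, the coefficient of $R$ is $(4/\pi)^\Delta$. For $s = \Delta$, it is at most $\Delta(1+1/\Delta)^\Delta \le \mathrm{e}\Delta$.
\end{proof}

\subsection{Proofs of the main inequalities}

\begin{proof}[Proof of \eqref{eq: main} in \cref{thm: matrix,thm: network}]
In case (a), $\tau(V_S) \le \dim V_S \le \delta$ by \eqref{eq: trace bound}. In all other cases, $V_S \subseteq \mathfrak g \cdot y_S$, so that $\tau(V_S) \le \delta$ by \cref{prop: leverage matrix} or \cref{prop: leverage network} applied to $y_S$. Choose a unit vector $\dot x$ that attains $\kappa$, and let $b + V$ be the corresponding affine space. Then $f_b([n]) = \kappa^2$ and $f_b(S) \le \kappa_S^2$ for every $S$. The result follows from \cref{lemma: selection} with $\mathcal K = b + V$.
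\end{proof}

\begin{remark}
The proof is an algorithm. First compute a most sensitive input direction, which is a dominant singular vector of the derivative of the solution map in \cite{Dew}. Then repeatedly discard the variable whose removal decreases \eqref{eq: fb} the least. This takes $O(n^2)$ linear least-squares solves and produces nested sets that satisfy \eqref{eq: main} for all admissible $k$ at once.
\end{remark}

\section{Sharpness of the bounds}
\label{sec: sharpness}

We begin with \cref{prop: universality}. The construction is the one used to realise a monotone access structure in secret sharing \cite{BL}.

\begin{proof}[Proof of \cref{prop: universality}]
Take a scalar input $x_I$ for every non-empty $I \subseteq [n]$, and let the variable $y_i$ have a coordinate $y_{i,I}$ for every $I \ni i$. Use Euclidean norms and the equations
$$
\sum_{i \in I} y_{i,I} = \sqrt{|I|}\, \phi(I)\, x_I .
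$$
Different equations have no unknowns in common. If $I \not\subseteq S$, the equation for $I$ can be solved by a latent variable. If $I \subseteq S$, its smallest solution has norm $\phi(I)|x_I|$. Hence, $\kappa_S = \max_{I \subseteq S} \phi(I) = \phi(S)$.
\end{proof}

For the other examples, the following lemma reduces the task to linear algebra.

\begin{lemma}
\label{lemma: realisation}
Let $\mathcal G$ be one of the groups in \cref{thm: matrix,thm: network}. Let $y$ be a configuration whose orbit has the largest possible dimension, and define $f_b$ by \eqref{eq: fb} with $V = \mathfrak g \cdot y$. Suppose that
\begin{equation}
\label{eq: strict}
\max_{|S| = k} f_b(S) < \theta f_b([n])
\end{equation}
for some $b \in T$ and $\theta > 0$. Then there is a system with a scalar input and ambiguity $\mathcal G$ that is a CREP with output $y_S$ for every $S$ and satisfies $\max_{|S| = k} \kappa_S^2 < \theta\kappa^2$.
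\end{lemma}
\begin{proof}
As a function of $y$, the quantity $f_b(S) = \min_{A \in \mathfrak g} \norm{b_S - A \cdot y_S}^2$ is upper semicontinuous. Moreover, $f_b([n])$ is continuous at $y$, since $\mathfrak g \cdot y$ has locally constant dimension. Hence, \eqref{eq: strict} holds in a neighbourhood of $y$. The configurations at which $\dim (\mathfrak g \cdot y_S)$ is maximal for every $S$ are defined by the non-vanishing of minors, so they form a dense open set. We move $y$ slightly into this set.

By the Frobenius theorem \cite[Theorem 19.12]{Lee}, there is a submersion $\Psi$ from a neighbourhood of $y$ to a Euclidean space such that $\ker D\Psi(y') = \mathfrak g \cdot y'$ for all $y'$. For $x$ near $0$, put
$$
F(x,y') := \Psi(y') - \Psi(y + xb).
$$
The derivative of $F$ with respect to $y'$ is surjective. Its derivative with respect to the variables outside $S$ has nullity $\dim (\mathfrak g \cdot y') - \dim (\mathfrak g \cdot y'_S)$, which is locally constant. Thus, $F = 0$ is a CREP for every $S$. At the solution $(0,y)$, the direction $\dot x = 1$ corresponds to the affine space $b + \mathfrak g \cdot y$, so that $\kappa_S^2 = f_b(S)$.
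\end{proof}

\begin{proof}[Proof of the sharpness in \cref{thm: matrix}]
Put $m := n - \delta$. Each example consists of $\delta$ \emph{anchors} with a large weight $W$ and $m$ copies of a point $p$ with weight $1$. Let $b_i := 0$ on the anchors and $b_i := e_r$ on the copies. We will arrange two properties.
\begin{enumerate}
\item[(P1)] There are numbers $|c_j| \le 1$ such that $e_r^Tu_i = \sum_j c_j\, e_r^Tu_j$ for every $u \in V$ and every copy $i$, where the sum is over the anchors.
\item[(P2)] For every anchor $j$, there is a $u \in V$ such that $u_i - b_i$ has Euclidean norm at most $1/W$ for all $i \ne j$.
\end{enumerate}
These imply the result. Indeed, let $u \in V$ and $v = b - u$. By (P1), $e_r^Tv_i - \sum_j c_j e_r^Tv_j = 1$ for every copy $i$. Averaging over the copies and applying the Cauchy--Schwarz inequality gives $1 \le (1/m + \delta/W)\norm{v}^2$. Hence,
$$
f_b([n]) \ge \frac{m}{1 + m\delta/W}.
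$$
If a set $S$ of size $k$ contains all anchors, then $f_b(S) \le \norm{b_S}^2 = k - \delta$. Otherwise, $f_b(S) = O(1/W)$ by (P2). Thus, \eqref{eq: strict} holds for any $\theta > (k-\delta)/(n-\delta)$ if $W$ is large enough. In cases (b)--(e), it is immediate from the lists below that no non-zero element of $\mathfrak g$ vanishes on all anchors, so that \cref{lemma: realisation} applies.

\emph{Case} (a). The variables are scalars, and $e_r$ is to be read as $1$. The anchors are $y_1,\dots,y_\delta$ and the system is $y_i - \sum_{j \le \delta} y_j = x$ for $i > \delta$. Both properties are clear, and $\kappa_S^2 = f_b(S)$.

\emph{Case} (b). The anchors are $e_1,\dots,e_r$, and $p$ is their sum. Then (P1) holds with $c_j = 1$, and (P2) with $A = e_re_j^T$.

\emph{Case} (c). The anchors are $e_1,\dots,e_{r-1}$, and $p$ is their sum. Then (P1) holds with $c_j = 1$, and (P2) with $A = e_re_j^T - e_je_r^T$.

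\emph{Case} (d). The anchors are $0,e_1,\dots,e_{r-1}$, and $p$ is their mean. Then (P1) holds with $c_j = 1/r$ for both groups. For (P2), let $\xi \mapsto a^T\xi + t$, with $a \perp e_r$, be the affine function that equals $r$ at the anchor $j$ and $0$ at the other anchors. It equals $1$ at $p$. On the hyperplane $e_r^\perp$, which contains all the points, the infinitesimal rigid motion $\xi \mapsto (e_ra^T - ae_r^T)\xi + te_r$ equals $(a^T\xi + t)e_r$, as required.

\emph{Case} (e). Put $\eta := 1/W$ and $p := e_1 + \dots + e_{r-1} + \eta e_r$. The set $I$ consists of the anchors $e_1,\dots,e_{r-1},p$. The set $J$ consists of the anchors $e_1,\dots,e_{r-1}$ and the $m$ copies of $p$. For every $A$,
$$
e_r^T\Big( Ap - \sum_{j<r} Ae_j \Big) = \eta A_{rr} = e_r^T\Big( A^Tp - \sum_{j<r} A^Te_j \Big),
$$
which gives (P1) with $c_j = \pm1$. For (P2), take
$$
A = \begin{cases}
-\eta^{-1}e_re_r^T & \text{for the anchor $p$ in $I$,} \\
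e_re_j^T - \eta^{-1}e_re_r^T & \text{for the anchor $e_j$ in $I$,} \\
-e_je_r^T & \text{for the anchor $e_j$ in $J$.}
\end{cases}
$$
Apart from the omitted anchor, $u_i - b_i$ vanishes everywhere in the first case. It is $-\eta e_j$ on the copies in the second case and on the anchor $p$ in the third case, and it vanishes elsewhere.
\end{proof}

Except in case (d), the weights in these examples can be removed by rescaling the variables.

\begin{proof}[Proof of the second part of \cref{thm: network}]
Label the indices of each bond by $0,\dots,r-1$ and put $m := \lfloor (r-1)/2 \rfloor$. Reserve disjoint sets of $m$ non-zero indices for the two ends of each bond. All weights are $1$.

We first define the \emph{main} slices, each of which is a standard basis tensor with a sign $\xi_i = \pm1$. A core of degree one, or any core if $m = 0$, gets one main slice, with all indices $0$ and with sign $+1$. At every other core, choose two ends, with reserved indices $p_1,\dots,p_m$ and $p_1',\dots,p_m'$. This core gets the $2m+1$ slices whose indices at these two ends are
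$$
(0,p_1'),\ (p_1,p_1'),\ (p_1,p_2'),\ (p_2,p_2'),\ \dots,\ (p_m,p_m'),\ (p_m,0)
$$
and whose other indices are $0$. Their signs alternate, starting with $+1$. The number $n_0$ of main slices is at least $(2m+1)q \ge (r-1)q$.

For $A \in \mathfrak g$, let $\diag A \in \bigoplus_\beta \R^r$ collect the diagonals of the matrices $A_\beta$. For a main slice $y_i$, let $a_i \in \bigoplus_\beta \R^r$ be the sum, over the ends $\beta^\pm$ at its core, of $\pm1$ times the basis vector for the bond $\beta$ and the index of $y_i$ at that end. Then
$$
\langle (A \cdot y)_i, y_i \rangle = \langle a_i, \diag A \rangle ,
$$
and $(A \cdot y)_i = \langle a_i, \diag A \rangle\, y_i$ if all $A_\beta$ are diagonal.

We determine the linear relations $\sum_i c_ia_i = 0$. Every reserved index that occurs at all occurs in exactly two main slices, which are consecutive in the list above. The equations for these indices therefore say that $c_i = c(v)\xi_i$ for all slices at a core $v$. Given this, the equation for the index $0$ of a bond between $v$ and $v'$ says that $c(v) = c(v')$. Since the network is connected, the relations are exactly the multiples of $\sum_i \xi_ia_i = 0$. In particular, every proper subfamily of the $a_i$ is linearly independent.

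Put $b_i := \xi_iy_i$ for the main slices. By the relation above, $b$ is orthogonal to $\mathfrak g \cdot y$, so that $f_b$ equals $n_0$ on the set of main slices. By independence, for every main slice $j$, there is a diagonal $A^{(j)}$ such that $(A^{(j)} \cdot y)_i = b_i$ for all main slices $i \ne j$.

Finally, add all standard basis tensors at all cores as further slices, scaled by a small $\eta > 0$, and put $b_i := 0$ for these. An element of $\mathfrak g$ that vanishes on them vanishes on every configuration, so the orbit now has maximal dimension. We still have $f_b([n]) \ge n_0$. A set $S$ with $|S| < (r-1)q$ misses some main slice $j$, and $A^{(j)}$ shows that $f_b(S) = O(\eta^2)$. For small $\eta$, the result follows from \cref{lemma: realisation} with $k = (r-1)q - 1$ and $\theta = \epsilon^2$.
\end{proof}

\section{Finite perturbations}
\label{sec: finite}

Let $Y, Y' \in \R^{n \times r}$ be the matrices with rows $y_i^T$ and $y_i'^T$, and write $\rho := \rho_{[n]}$. Since $O(r)$ is not convex, \cref{lemma: selection} does not apply directly. We relax $O(r)$ to its convex hull and define
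$$
g(Y,Y') := \min_{\norm{Q}_2 \le 1} \norm{Y' - YQ}_F^2 .
$$
This relaxation alone can vanish when $\rho$ is large, for example if $Y' = Y/2$. However, the relaxations in the two directions cannot both be small. A symmetrisation of this kind was used for a different relaxation in \cite{AKD}. The basis in the proof below is the optimal measurement of Fuchs and Caves \cite{FC} for the fidelity of two quantum states.

\begin{lemma}
\label{lemma: symmetrisation}
If $n \ge r$, then $\rho^2 \le g(Y,Y') + g(Y',Y)$.
\end{lemma}
\begin{proof}
We claim that $\R^n$ has an orthonormal basis $o_1,\dots,o_n$ such that
\begin{equation}
\label{eq: basis}
\rho^2 \le \sum_{j=1}^n \left( \norm{Y'^To_j} - \norm{Y^To_j} \right)^2 .
\end{equation}
Since $\rho^2 = \norm{Y}_F^2 + \norm{Y'}_F^2 - 2\norm{Y^TY'}_*$, neither side changes if we append zero columns to $Y$ and $Y'$. So we may assume that both are square. By continuity and the compactness of $O(n)$, we may assume that they are invertible. By the polar decomposition, there is a $Q \in O(n)$ such that $Y^TY'Q$ is symmetric positive definite. Then so is
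$$
P := Y'QY^{-1} = Y^{-T}(Y^TY'Q)Y^{-1}.
$$
Let the $o_j$ be orthonormal eigenvectors of $P$, with eigenvalues $t_j > 0$. From $Y'Q = PY$, we get $\norm{Y'^To_j} = t_j\norm{Y^To_j}$ and
$$
\rho^2 \le \norm{PY - Y}_F^2 = \sum_j (t_j - 1)^2 \norm{Y^To_j}^2 ,
$$
which proves \eqref{eq: basis}.

For the original matrices and any $Q$ with $\norm{Q}_2 \le 1$, we have
$$
\norm{Y' - YQ}_F^2 = \sum_j \norm{Y'^To_j - Q^TY^To_j}^2 \ge \sum_j \left( \norm{Y'^To_j} - \norm{Y^To_j} \right)_+^2 .
$$
Add the same inequality with $Y$ and $Y'$ exchanged and use \eqref{eq: basis}.
\end{proof}

\begin{proof}[Proof of \cref{thm: finite}]
The distances $\rho_S$ are symmetric in $Y$ and $Y'$. By \cref{lemma: symmetrisation}, we may therefore assume that $g(Y,Y') \ge \rho^2/2$. The convex set $\mathcal K := \{Y' - YQ \mid \norm{Q}_2 \le 1\}$ lies in a translate of $V := \{YA \mid A \in \R^{r \times r}\}$, and $\tau(V_S) \le r$ for all $S$ by the argument for \eqref{eq: one-sided}. By \cref{lemma: selection}, there is a set $S$ of size $k$ with
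$$
\rho_S^2 \ge g(Y_S,Y_S') \ge \frac{k-r}{n-r}\, g(Y,Y').
$$
This proves \eqref{eq: finite}.

For rigid motions, we first translate both configurations so that their centroids are $0$, which changes none of the distances $\rho_S$. The optimal translation for the full set is then $0$, both in $\rho$ and in its relaxations. We repeat the argument with
$$
\mathcal K := \left\{ Y' - YQ - \mathbf 1t^T \,\middle\vert\, \norm{Q}_2 \le 1,\ t \in \R^r \right\}
$$
and $V := \{[Y \ \ \mathbf 1]A \mid A \in \R^{(r+1) \times r}\}$, where $\mathbf 1$ is the vector of ones. Now $\tau(V_S) \le r+1$, which gives the last assertion.

It remains to bound the factor in \eqref{eq: finite} from above. Put $m := n - r$ and $p := e_1 + \dots + e_{r-1}$. For a large $L$, take the anchors $y_j = y_j' = L^3e_j$ for $j < r$ and $y_r = y_r' = Le_r$. For $i > r$, take
$$
y_i = L^2p + e_r \quad\text{and}\quad y_i' = L^2p - e_r .
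$$
Then $y_i = L^{-1}\sum_{j \le r} y_j$. Hence, for every $Q$, the residuals $v_l := y_l' - Qy_l$ satisfy $v_i - L^{-1}\sum_{j \le r} v_j = -2e_r$ for $i > r$. Averaging over $i$ and applying the Cauchy--Schwarz inequality gives
$$
\rho^2 \ge \frac{4m}{1 + mr/L^2}.
$$
Let $|S| = k$. If $S$ contains all anchors, then $Q = I$ shows that $\rho_S^2 \le 4(k-r)$. If $r \notin S$, then the reflection in $e_r^\perp$ shows that $\rho_S = 0$. If $j \notin S$ for some $j < r$, consider the rotation in the plane of $e_j$ and $e_r$ that takes $y_i$ to $y_i'$ for $i > r$. Its angle is at most $2/L^2$. It moves $y_r$ by at most $2/L$ and fixes the other anchors in $S$, so that $\rho_S^2 \le 4/L^2$. The claim follows as $L \to \infty$.
\end{proof}

Thus, finite perturbations need $r+1$ points where infinitesimal ones need $r$. In the example, the additional point is needed to rule out a reflection.

\section{Application to Tucker decompositions}
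\label{sec: Tucker}

Let $X = (U_1 \otimes \dots \otimes U_D)\,\mathcal C$ be a tensor of multilinear rank $(m_1,\dots,m_D)$, where each $U_j \in \R^{n_j \times m_j}$ has orthonormal columns. Perturbations of $X$ are restricted to the manifold $\mathcal M$ of tensors of this multilinear rank, and all norms are Euclidean. If $m_j < n_j$, the condition number of the factor $U_j$ is $1/\sigma$, where $\sigma$ is the smallest singular value of the $j$th flattening $\mathcal C_{(j)}$ of the core \cite[Proposition 13]{Dew}. We can now locate this sensitivity inside the factor. Take the rows of $U_j$ as the variables, and let the core and the other factors be latent.

\begin{proposition}
\label{prop: Tucker}
Suppose that $2 \le m_j < n_j$.
\begin{enumerate}
\item If the input is $X$, then every set $S$ of $m_j+1$ rows of $U_j$ has $\kappa_S = \kappa = 1/\sigma$.
\item Let $\mathcal A$ be a linear map that is injective on the tangent space to $\mathcal M$ at $X$, such as the restriction to sufficiently many entries. If the input is $\mathcal A(X)$, varying over the image of a small neighbourhood of $X$ in $\mathcal M$, then some set $S$ of $m_j$ rows of $U_j$ has $\kappa_S \ge \kappa/\sqrt{n_j - m_j + 1}$.
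\end{enumerate}
\end{proposition}
\begin{proof}
In both problems, $\dot x = 0$ forces $\dot X = 0$. The decomposition of $X$ is unique up to orthogonal changes of basis, and $V = \{U_jK \mid K^T = -K\}$ \cite[Section 4]{Dew}. The second assertion is therefore case (c) of \cref{thm: matrix} with $r = k = m_j$.

For the first assertion, note that the rows indexed by $S$ are linearly dependent. So there is a unit vector $u \in \R^{n_j}$ that is supported on $S$ and satisfies $u^TU_j = 0$. Let $v$ be a unit left singular vector of $\mathcal C_{(j)}$ for $\sigma$. The direction $b := uv^T$ preserves the orthonormality of $U_j$ to first order. With the core and the other factors fixed, it gives $\norm{\dot X} = \sigma$. Since $b_S$ has norm $1$ and is orthogonal to $V_S$, we have $f_b(S) = 1$. Hence, $\kappa_S \ge 1/\sigma = \kappa \ge \kappa_S$.
\end{proof}

\section{Conclusion}
\label{sec: conclusion}

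The condition numbers of the subsets of the variables of a CREP can be any monotone set function. Nevertheless, for the symmetries of matrix factorisations, point configurations, and tensor networks of bounded degree, the ill-conditioning of the whole problem is always visible on a number of rows, points, or slices that is linear in the ranks. Such a set can be found by solving linear least-squares problems.

The constants are exact for the matrix groups, but two others are not determined here. First, we do not know whether $C_\Delta$ in \cref{thm: network} can be replaced by $1$, as it can for two cores joined by a single bond. Second, the optimal factor in \cref{thm: finite} is only located within a factor of two.

\end{document}
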